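# Delay Jitter and the Size of Symbolic Controllers for Nonlinear Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory is a main obstacle in the symbolic design of Networked Control Systems (NCS). The integrated algorithm of Borri, Pola and Di Benedetto stores one input per state cell. In this paper we determine how many bits a controller needs, in any format, if every automaton specification that is feasible on the grid is to be served. We consider NCS with one command in flight and fixed delay bounds, state and input grids $[X]_\mu$ and $[U]_\mu$, and a precision equal to a sufficiently large constant multiple of $\mu$. We first show that $O(|[X]_\mu|\log|[U]_\mu|)$ bits suffice when the delay is constant. We then show that $\Theta(|[X]_\mu|\,|[U]_\mu|)$ bits are necessary and sufficient as soon as the delay can vary by one sampling period. This holds for every $C^1$ plant, stable or unstable, whose linearization at an equilibrium is controllable and stabilizable over the network, and whose input can be recovered there from two consecutive samples. We finally show that, at a suitable precision $\mu^{1-o(1)}$, the lower bound keeps its exponent when the delays are independent and uniform, the horizon is logarithmic, and a small constant probability of failure is tolerated.

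## 1. Introduction

In a Networked Control System (NCS) the plant and the controller exchange quantized data over a channel whose delay changes from one transmission to the next. Symbolic methods enforce logical specifications on such systems by solving a game on a grid, and their use is limited by the memory they require. Building on [3], Borri, Pola and Di Benedetto [1] gave an integrated algorithm for possibly unstable nonlinear NCS that never stores a symbolic model. Its space complexity is $O(|[X]_\mu|)$, where $[X]_\mu$ is the state grid [1, Proposition 7.4]. This bound leaves two questions open:

- (i) The algorithm returns a static map from state cells to inputs. Can some format of comparable or smaller size serve all feasible specifications?
- (ii) The bound does not depend on the range of the delay. Does the variation of the delay, or jitter, have a cost in memory?

We answer both questions for fixed delay bounds, under the three conditions on the plant stated in Section 3:

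- (i′) When the precision is a large constant multiple of $\mu$, a table of $O(|[X]_\mu|)$ entries suffices if the delay is constant (Theorem 5.1). With any jitter, the optimal size is $\Theta(|[X]_\mu|\,|[U]_\mu|)$ bits (Theorem 7.2). This is the order of the number of transitions in the whole symbolic model of the plant.
- (ii′) This cost is not caused by a rare delay sequence. On a slightly finer grid, the same exponent holds for uniformly random delays over a logarithmic horizon, with a small constant probability of failure allowed (Theorem 8.2).

The lower bounds are unconditional. They allow the controller exact measurements, unquantized inputs, unlimited computation, and the loss of any constant factor in precision.

Later work on symbolic NCS admits dynamic controllers and more general networks [2, 4]. For plants without a network, on-the-fly algorithms avoid storing the abstraction [5], and controllers can be compressed into decision diagrams or trees [6, 7, 8]. Our lower bounds apply to all such formats. The lower bounds of [9] concern abstractions of autonomous systems. In finite games, delays are handled by storing pending actions [10], and lower bounds on strategies are known for specially constructed games [11]. Here the plant is given and the delays may be as small as one or two sampling periods. To our knowledge, neither the optimal controller size nor the gap between constant and varying delay was known.

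The lower bounds rest on the fact that the controller commits to an input before it knows at which of two consecutive samples that input takes effect. The specification can test the input at each of these samples separately. For (i′) we combine this with random dispersers [13], used to recycle randomness in the spirit of [14], and with the depth-first search argument of [15]. For (ii′) we let the specification run the number-on-the-forehead protocol of Chandra, Furst and Lipton [16], which is based on Behrend's construction [17].

## 2. Notation

We denote by $\|\cdot\|$ the infinity norm, by $e_1$ the first coordinate vector, and by $[a;b]$ the set of integers in $[a,b]$. For $A\subseteq\mathbb R^n$ we set $[A]_\mu=\mu\mathbb Z^n\cap A$. The symbol $[a]_\mu$ denotes the coordinatewise rounding of $a$ to $\mu\mathbb Z^n$, with ties rounded up. Cubes are centered at the origin.

The set of finite words over an alphabet $\mathcal N$ is $\mathcal N^*$, the empty word is $\varnothing$, and $|v|$ is the length of $v$. The children of $v$ are the words $vN$ with $N\in\mathcal N$. Every word is a prefix of itself.

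All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on the NCS and on the factor $K$ of Section 4, unless stated otherwise. The precision $\varepsilon$ is always assumed to be smaller than a suitable such constant.

## 3. Networked Control Systems

The plant is
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m .$$
We suppose that $f$ is $C^1$, that $f(0,0)=0$, and that the plant is forward complete. The region of interest $X\subset\mathbb R^n$ and the set $U$ are compact and convex, with the origin in their interiors.

Let $\tau$ be the sampling time. For a pair $p=(x,u)$, let $F_i(p)$ be the state reached from $x$ at time $i\tau$ under the constant input $u$, and set $F=F_1$.

The loop works in rounds, with one command in flight. Round $k$ lasts $N_k$ sampling periods, where the network chooses
$$N_k\in\mathcal N=[N_{\min};N_{\max}],\qquad N_{\min}\ge1 .$$
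We write $d=|\mathcal N|$ and $\bar N=N_{\max}$. The input $u_k$ is held during round $k$, so the states at the beginnings of the rounds satisfy
$$x_{k+1}=F_{N_k}(x_k,u_k),\qquad (x_0,u_0)=(0,0).$$
The next input $u_{k+1}$ is computed and transmitted during round $k$, without knowledge of $N_k$. This is the timing of [2]. It is also that of [1] when the waiting time for the network is shorter than $\tau$, as in the example of that paper. We keep $\mathcal N$ fixed as $\mu\to0$, which in [1] corresponds to a bandwidth proportional to $\log(1/\mu)$.

A *controller* is any rule that chooses $u_{k+1}\in U$ from the delays $N_0,\dots,N_{k-1}$ and the exact trajectory up to the beginning of round $k$. Since the initial condition is fixed, it amounts to a map $C:\mathcal N^*\to U$. A controller is *symbolic* if it is a finite automaton that reads $[x_k]_\mu$ and $N_{k-1}$ and returns inputs in $[U]_\mu$.

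Let $\Lambda\ge1$ be a common Lipschitz constant of $F_0,\dots,F_{\bar N}$ on $\{x:\operatorname{dist}(x,X)\le1\}\times U$. Let $(A_i,B_i)$ be the derivative of $F_i$ at the origin. For $\omega\in\mathcal N^r$, let $\Psi_\omega(x,u^1,\dots,u^r)$ be the state reached from $x$ after $r$ rounds with delays $\omega$ and inputs $u^1,\dots,u^r$. The lower bounds use the following assumptions.

- **(A1)** There are a cube $X'$ in the interior of $X$ and $c_0\in(0,1]$ such that $\|F(x,u)-F(x,u')\|\ge c_0\|u-u'\|$ for all $x\in X'$ and $u,u'\in U$.
- **(A2)** There are a linear map $G:\mathbb R^{n+m}\to\mathbb R^m$ and a norm $\|\cdot\|_*$ in which $p\mapsto(A_Nx+B_Nu,\,Gp)$ is a strict contraction for every $N\in\mathcal N$.
- **(A3)** For some $r$ and every $\omega\in\mathcal N^r$, the derivative of $\Psi_\omega$ with respect to the inputs has rank $n$ at the origin.

These assumptions do not require open-loop stability.

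**Proposition 3.1.** *Suppose that the linearization $(A_c,B_c)$ of $f$ at the origin is controllable, and that $\|f(0,u)-f(0,u')\|\ge c\|u-u'\|$ on $U$ for some $c>0$. Then, for every $\mathcal N$, assumptions (A1)–(A3) hold for all sufficiently small $\tau$.*

*Proof.* As $(\tau,x)\to0$ we have $\partial_uF(x,u)=\tau(\partial_uf(0,u)+o(1))$, uniformly on $U$. Integration along the segment from $u$ to $u'$ gives (A1).

Choose $G_c$ so that $A_c+B_cG_c$ is Hurwitz, and let $\|\cdot\|_c$ be a quadratic Lyapunov norm for this matrix. Set $G(x,u)=G_cx$, $e=u-G_cx$ and $h=N\tau$. For small $h$, the map in (A2) satisfies
$$\|x^+\|_c\le(1-ah)\|x\|_c+bh\|e\|,\qquad \|e^+\|=\|G_c(x-x^+)\|\le bh(\|x\|_c+\|e\|),$$
with $a,b>0$ independent of $h$. It therefore contracts the norm $\|x\|_c+\frac a{2b}\|e\|$ when $h$ is small.

For (A3) take $r=n$. The blocks of the derivative are the integrals of $e^{A_ct}B_c$ over $n$ consecutive subintervals of $I=[0,n\bar N\tau]$. Suppose that a row vector $\zeta$ annihilates them. Each component $\psi$ of $\zeta e^{A_ct}B_c$ then has $n$ distinct zeros in $I$. By Rolle's theorem, each of $\psi,\dots,\psi^{(n-1)}$ vanishes somewhere in $I$. By the Cayley–Hamilton theorem, $\psi^{(n)}$ is a fixed linear combination of these functions. Hence $\max_{j<n}\sup_I|\psi^{(j)}|$ is at most $O(\tau)$ times itself, and so it vanishes for small $\tau$. Controllability gives $\zeta=0$. ∎

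We now collect the local facts used in the sequel. Set $\Phi_N(p)=(F_N(p),Gp)$.

**Lemma 3.2.** *Under (A1)–(A3) there exist $\rho<1$, $s_0>0$ and a closed $\|\cdot\|_*$-ball $D$ about the origin with the following properties.*

- *(a) $D\subseteq\frac12X'\times\frac12U$, and $F_i(D)\subseteq\frac12X'$ for $i\le\bar N$. Each $\Phi_N$ is a $\rho$-contraction of $D$ in the norm $\|\cdot\|_*$.*
- *(b) The maps $p\mapsto(F_{\bar N}(p),u)$ and $p\mapsto(F_{\bar N-1}(p),F_{\bar N}(p))$ are bi-Lipschitz on $D$.*
- *(c) If $\|p\|,\|u'\|\le s_0$, then $p$ and all pairs $(F_N(p),u')$ belong to $\frac12D$.*
- *(d) For each $\omega\in\mathcal N^r$ there is a list $u^\flat$ of $mr-n$ input coordinates such that $(x,u^1,\dots,u^r)\mapsto(x,u^\flat,\Psi_\omega)$ is a bi-Lipschitz diffeomorphism on a neighborhood of the cube of radius $s_0$.*

*Proof.* Property (a) follows from (A2) and the continuity of the derivatives. A $C^1$ map with injective derivative at the origin is bi-Lipschitz near the origin. This applies to the first map in (b), because every $A_i$ is invertible. A vector in the kernel of the derivative of the second map satisfies $A_{\bar N-1}x+B_{\bar N-1}u=0$ and $B_1u=0$. By (A1) the matrix $B_1$ is injective, so this vector is zero. For (d), choose $n$ input coordinates that give an invertible minor in (A3), let $u^\flat$ list the others, and apply the inverse function theorem. Decreasing $s_0$ gives (c). ∎

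## 4. Specifications, Feasibility and Controller Size

As in [1], a specification is a finite transition system whose states are points of the state space. We take these points on the grid. Thus a *specification* $Q$ consists of a transition relation $\to$ on $[X]_\mu$ and an initial state $q_0$.

A finite or infinite sequence of samples $x(0),x(\tau),\dots$ *$\varepsilon$-meets* $Q$ if some run from $q_0$ stays within distance $\varepsilon$ of it, term by term. A controller *$\varepsilon$-enforces* $Q$ if this holds for every delay sequence.

We ask for controllers only when the design problem has a robust solution on the grid. Throughout the paper $\mu\le\varepsilon/\Lambda$. Set
$$\operatorname{Post}_N(p)=\{x'\in\mu\mathbb Z^n:\|x'-F_N(p)\|\le\Lambda\mu\}.$$

**Definition 4.1.** A specification $Q$ is *$(\mu,\varepsilon)$-feasible* if there is a set $W\subseteq[X]_\mu\times[U]_\mu\times[X]_\mu$ that contains $(0,0,q_0)$ and satisfies the following conditions for every $(x,u,q)\in W$.

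1. $\|x-q\|\le\varepsilon$.
2. There is an input $u'$ such that, for all $N\in\mathcal N$ and $x'\in\operatorname{Post}_N(x,u)$, some path $q=q^0\to\dots\to q^N$ satisfies $\|F_i(x,u)-q^i\|\le\varepsilon$ for $0<i<N$ and $(x',u',q^N)\in W$.

A storage format with $b$ bits can describe at most $2^b$ controllers, whatever its decoder does. This leads to the following measure of size, in which a constant $K\ge2$ bounds the loss of precision.

**Definition 4.2.** The number $\mathsf b(\mu,\varepsilon)$ is the minimum of $\log_2|\mathcal C|$ over all families $\mathcal C$ of controllers such that every $(\mu,\varepsilon)$-feasible specification is $K\varepsilon$-enforced by a member of $\mathcal C$.

The number $\mathsf b_{\rm rand}(\mu,\varepsilon)$ is defined in the same way with a weaker requirement. For independent delays uniform on $\mathcal N$, the samples of the first $\lceil(n+m)\log_2(1/\varepsilon)\rceil+2$ rounds must $K\varepsilon$-meet the specification with probability at least $1-\frac1{4d}$.

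Clearly $\mathsf b_{\rm rand}\le\mathsf b$. The family $\mathcal C$ may depend on the NCS, on $\mu$ and on $\varepsilon$. Hence a model of the plant is available free of charge, and only information that depends on the specification is counted.

## 5. Upper Bounds on the Size of Symbolic Controllers

The results of this section do not use (A1)–(A3).

**Theorem 5.1.** *Let $\kappa=\varepsilon/\mu\ge\Lambda$.*

- *(i) For every $\mathcal N$, we have $\mathsf b(\mu,\varepsilon)=O(\kappa^n\mu^{-(n+m)})$.*
- *(ii) If $N_{\min}=N_{\max}$, then $\mathsf b(\mu,\varepsilon)=O(\kappa^{O(1)}\mu^{-n}\log(1/\mu))$.*

*Both bounds are achieved by symbolic controllers.*

*Proof.* Let $Q$ be feasible. For each element of $W$, fix the input and the paths of Definition 4.1. We use the standard refinement argument (see e.g. [12]). The controller keeps a triple $([x_k]_\mu,u_k,q_k)\in W$ and sends the corresponding input $u'$. Since $[x_{k+1}]_\mu\in\operatorname{Post}_{N_k}([x_k]_\mu,u_k)$, it can update the triple in the next round. The concatenated paths stay within $\varepsilon+\Lambda\mu/2\le2\varepsilon$ of the samples.

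(i) Every transition $q\to q'$ on the chosen paths satisfies $\|q'-F(q,u)\|\le3\Lambda\varepsilon$ for some $u\in[U]_\mu$. There are $O(\kappa^n\mu^{-(n+m)})$ such pairs $(q,q')$. Deleting all other transitions preserves feasibility, and a controller for the reduced specification also serves $Q$. It suffices to take one controller for each feasible reduced specification.

(ii) Let $N$ be the only delay. Define the *forecast* of $(x,u,q)\in W$ by
$$\varphi(x,u,q)=\{(x',q^N):x'\in\operatorname{Post}_N(x,u)\},$$
where $q^N$ is the endpoint of the path chosen for $x'$. A forecast has $O(1)$ elements. Their first components lie within $2\Lambda\mu$ of each other, and each second component is within $\varepsilon$ of the first. Hence there are $O(\kappa^{O(1)}\mu^{-n})$ possible forecasts.

For each forecast $\varphi$ that occurs, fix one input $u(\varphi)$ such that $(x',u(\varphi),q')\in W$ for all $(x',q')\in\varphi$. Add a separate initial forecast $\{(0,q_0)\}$ with input $0$. The forecasts are the states of the controller. In state $\varphi_k$ it reads $[x_k]_\mu$, finds the pair $([x_k]_\mu,q_k)\in\varphi_k$, moves to
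$$\varphi_{k+1}=\varphi([x_k]_\mu,u(\varphi_k),q_k),$$
and sends $u(\varphi_{k+1})$. The triples $([x_k]_\mu,u_k,q_k)$ again remain in $W$, so $Q$ is $2\varepsilon$-enforced. Each state of this automaton has one output and $O(1)$ transitions, and these take $O(\log(1/\mu))$ bits. ∎

For fixed $\kappa$, part (ii) gives a table of $O(|[X]_\mu|)$ entries, as in [1]. Part (i) merely stores every transition of the specification that the plant could follow. We shall see that with jitter this is optimal up to a constant factor, once $\kappa$ is large enough.

## 6. Specifications that Dictate the Control Input

In Sections 6–8 we assume (A1)–(A3) and $N_{\min}<N_{\max}$. This section gives conditions under which a feasible specification forces every controller to use prescribed inputs. We work on a coarser grid, of step
$$\eta=7\Lambda(K+1)\varepsilon/c_0 .$$
For $u\in\eta\mathbb Z^m$, define $\operatorname{par}(u),\operatorname{bit}(u)\in\{0,1\}$ by requiring that the first coordinate of $u/\eta$ be congruent to $\operatorname{par}(u)+2\operatorname{bit}(u)$ modulo $4$. Set
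$$\alpha(p)=[F_{\bar N-1}(p)]_\eta,\qquad\beta(p)=[F_{\bar N}(p)]_\eta .$$
These are the cells in which the next input takes effect under the two largest delays.

**Definition 6.1.** A *plan with $\ell$ labels* consists of a finite nonempty prefix-closed set $\mathcal T\subset\mathcal N^*$ and, for each $v\in\mathcal T$, an input $u_v^+\in\eta\mathbb Z^m$ and a label $\lambda(v)\in[1;\ell]$. Its nominal pairs $p_v=(x_v,u_v)$ are given by
$$p_\varnothing=0,\qquad p_{vN}=(F_N(p_v),u_v^+).$$
With $\alpha_v=\alpha(p_v)$ and $\beta_v=\beta(p_v)$, the following conditions are required on $\mathcal T$.

- **(P0)** $\|p_v\|,\|u_v^+\|\le s_0$, and $\operatorname{par}(u_v^+)\equiv|v|+1\pmod 2$.
- **(P1)** Distinct words $v,w$ with the same label satisfy $\|p_v-p_w\|>4\Lambda\eta$.
- **(P2)** If $v,v',v''$ have the same label, $\alpha_{v'}=\alpha_v$, $\beta_{v''}=\beta_v$ and $u^+_{v'}=u^+_{v''}$, then $u^+_{v'}=u^+_v$.

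Given a controller $C$, let $(\tilde x_v,\tilde u_v)$ be the actual state and input at the beginning of the round that follows the delays $v$. Thus $\tilde u_{vN}=C(v)$ for all $N$. Given also a specification $Q$, call $v$ *alive* if the samples up to and including $F(\tilde x_v,\tilde u_v)$ do $K\varepsilon$-meet $Q$. These samples depend only on $v$, because $N_{\min}\ge1$.

**Lemma 6.2.** *There is a constant $C_0$ with the following property. For every plan with $\ell$ labels and every $\mu\le\varepsilon/(C_0\ell^{d+1})$, there is a $(\mu,\varepsilon)$-feasible specification such that, for every controller $C$ and every $v\in\mathcal T$,*
$$\text{all children of all prefixes of }v\text{ are alive}\quad\Longrightarrow\quad[C(v)]_\eta=u_v^+ .$$

Note that the condition on $\mu$ does not involve the size of $\mathcal T$.

*Proof.* **Construction.** Set $\lambda(w)=\bot$ for $w\notin\mathcal T$, and let $M=\lceil8\Lambda\rceil$. The *record* $\operatorname{rec}(v)$ of $v\in\mathcal T$ consists of the parity of $|v|$, the labels of $v$ and of its $d$ children, and the residues of $\alpha_v/\eta$ and $\beta_v/\eta$ modulo $M$.

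A *mode* is one of the symbols $\mathsf{start}$ and $\mathsf{free}$, or a pair formed by a record and a counter $i\in[1;\bar N]$. There are $O(\ell^{d+1})$ modes. If $C_0$ is large, we can therefore choose distinct points $q(z,\sigma)\in[X]_\mu$, one for each $z\in[X']_\varepsilon$ and each mode $\sigma$, with
$$\|q(z,\sigma)-z\|\le\varepsilon/4 .$$

The initial state is $q(0,\mathsf{start})$. All transitions between states of mode $\mathsf{free}$ are allowed. For $\sigma\ne\mathsf{free}$, we allow $q(z,\sigma)\to q(z',\sigma')$ if there is $u\in[U]_\eta$ with
$$\|F(z,u)-z'\|\le\Lambda\varepsilon \tag{1}$$
for which the following rules produce $\sigma'$. There are no other transitions.

1. From $\mathsf{start}$, go to $(\operatorname{rec}(\varnothing),1)$.
2. If $\operatorname{par}(u)$ equals the recorded parity, require $i<\bar N$ and increase $i$ by one.
3. If $\operatorname{par}(u)$ differs from the recorded parity, require $i\in\mathcal N$ and perform two steps.
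   - *Test.* If $i=\bar N-1$, take the point of $\eta\mathbb Z^n$ at distance less than $4\Lambda\eta$ from $z$ that has the residue recorded for $\alpha$. There is at most one. Require that it exists and equals $\alpha_{v'}$ for some $v'\in\mathcal T$ with the recorded label and with $u_{v'}^+=u$. If $i=\bar N$, do the same with $\beta$. For smaller $i$ there is no test.
   - *Move.* If the recorded label of child $i$ is $\bot$, go to $\mathsf{free}$. Otherwise require a word $w\in\mathcal T$ with that label, with $u_w=u$ and with $\|x_w-z\|\le\eta$. Go to $(\operatorname{rec}(w),1)$. This word is unique by (P1).

**Feasibility.** Extend the plan to all words by setting $u_v^+=Gp_v$ for $v\notin\mathcal T$. By Lemma 3.2(a) and (c), all $p_v$ lie in $\frac12D$.

For any delay sequence, round the nominal samples to $[X']_\varepsilon$. The rounded samples carry a run of the specification. Indeed, until the mode becomes $\mathsf{free}$, the nominal input satisfies (1). Rule 2 applies within the round of a word $v\in\mathcal T$. At the first step of the next round, Rule 3 applies with $v'=v$, and with $w=vN$ if this child is in $\mathcal T$. Let $q_v$ be the state of this run at the sample $x_v$. It depends only on $v$.

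Let $W$ consist of the triples $(p,q_v)$ with $v\in\mathcal N^*$, $p\in\mu\mathbb Z^{n+m}$ and $\|p-p_v\|_*\le C_1\mu$, where $C_1$ is a constant. For such a triple choose $u'=[u_v^++G(p-p_v)]_\mu$. For $x'\in\operatorname{Post}_N(p)$ we get
$$\|(x',u')-p_{vN}\|_*\le\|\Phi_N(p)-\Phi_N(p_v)\|_*+O(\mu)\le\rho C_1\mu+O(\mu),$$
which is at most $C_1\mu$ if $C_1$ is large. The states of the run from $q_v$ to $q_{vN}$ are within $3\varepsilon/4+O(\mu)$ of the points $F_i(p)$. This is at most $\varepsilon$ if $C_0$ is large. Hence $W$ satisfies Definition 4.1.

**Forcing.** Consider a run within $K\varepsilon$ of the actual samples. Its points $z$ are within $(K+1)\varepsilon\le\eta$ of the samples. If a transition uses $u$ in (1) while the actual input is $\tilde u$, then (A1) gives
$$c_0\|u-\tilde u\|\le\|F(z,u)-F(z,\tilde u)\|\le3\Lambda(K+1)\varepsilon<c_0\eta/2 .$$
Thus the rules are always applied to $u=[\tilde u]_\eta$.

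Call $v\in\mathcal T$ *followed* if $[\tilde u_v]_\eta=u_v$, if $\|\tilde x_v-x_v\|\le2\eta$, and if every run witnessing that $v$ is alive ends in mode $(\operatorname{rec}(v),1)$. The empty word is followed. Suppose that $v$ is followed and that all its children are alive. Set $\hat u=[C(v)]_\eta$. We show that $\hat u=u_v^+$ and that the children of $v$ in $\mathcal T$ are followed. The lemma then follows by induction.

Take any run witnessing that $vN$ is alive. An initial part of it witnesses that $v$ is alive. By Rule 2, its state at the sample $\tilde x_{vN}$ has mode $(\operatorname{rec}(v),N)$. The point $z$ of that state satisfies
$$\|z-x_{vN}\|\le\eta+2\Lambda\eta\le3\Lambda\eta, \tag{2}$$
and the last transition of the run uses $\hat u$.

For $N=\bar N$ this transition cannot come from Rule 2. So $\hat u$ has the opposite parity, and Rule 3 is used for every $N$. By (2), the points found in the tests for $N=\bar N-1$ and $N=\bar N$ are $\alpha_v$ and $\beta_v$. The two tests therefore provide words $v',v''$ with label $\lambda(v)$ such that
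$$\alpha_{v'}=\alpha_v,\qquad\beta_{v''}=\beta_v,\qquad u^+_{v'}=u^+_{v''}=\hat u .$$
By (P2), $\hat u=u_v^+$.

Finally, let $vN\in\mathcal T$. The word $w$ of Rule 3 has the same label and the same input as $vN$, and (2) gives $\|x_w-x_{vN}\|\le4\Lambda\eta$. By (P1), $w=vN$. Hence the run ends in mode $(\operatorname{rec}(vN),1)$, and $\|\tilde x_{vN}-x_{vN}\|\le2\eta$. ∎

## 7. Lower Bound for Worst-Case Delays

We now construct a plan with $\Omega(\eta^{-(n+m)})$ words and $O(1)$ labels. It follows a single trajectory through a constant fraction of all state–input cells. The difficulty is that the next input must be determined, up to $O(1)$ choices, by the state cell $\alpha(p)$ alone.

Let $P=\{p\in\eta\mathbb Z^{n+m}:\|p\|\le s_0/2\}$. For $x'\in\eta\mathbb Z^n$ set
$$P(x')=\{p\in P:\|x'-F_{\bar N}(p)\|\le\Lambda\eta\}.$$
A *table* $\Gamma$ assigns a subset of $\eta\mathbb Z^m$ to each point of $\eta\mathbb Z^n$. A *$\Gamma$-walk* is a sequence $\bar p_t=(\bar x_t,\bar u_t)$ in $P$ such that
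$$\bar p_t\in P(\bar x_{t+1}),\qquad\bar u_{t+1}\in\Gamma(\alpha(\bar p_t)).$$

**Lemma 7.1.** *There are a table $\Gamma$ whose sets have $O(1)$ elements and a $\Gamma$-walk from the origin that has length $\Omega(\eta^{-(n+m)})$ and visits each point $O(1)$ times.*

*Proof.* **Step 1: random inputs.** Consider the process
$$p_{j+1}=(F_{\bar N}(p_j),u_{j+1}),\qquad j\in[0;r],$$
where $u_1,\dots,u_{r+1}$ are independent and uniform on a cube $U'$. Choose $U'$, and then a cube $E\subset\mathbb R^{n+m}$, so small that two properties hold for every $p_0\in2E$. First, all $p_j$ have norm at most $s_0/4$. Second, the law of $p_{r+1}$ dominates a fixed positive multiple of Lebesgue measure on $2E$. The second property follows from Lemma 3.2(d), applied with initial state $F_{\bar N}(p_0)$ and inputs $u_1,\dots,u_r$, together with the independence of $u_{r+1}$.

Let $P_0=[E]_\eta$. Call a subset of $P_0$ *large* if it has at least $|P_0|/4$ points. Let $S$ and $S'$ be large, draw $p_0$ uniformly from the points that round to $S$, and set $\bar p_j=[p_j]_\eta$. Then $\bar p_j\in P(\bar x_{j+1})$. By induction, using the first map in Lemma 3.2(b), each $p_j$ has density $O(1)$. Hence, for a constant $c_1>0$,
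$$\Pr(\bar p_j=p)=O(\eta^{n+m})\ \text{ for all }p,\qquad\Pr(\bar p_{r+1}\in S')\ge c_1. \tag{3}$$

**Step 2: the table.** The set $P(x')$ is nonempty for $O(\eta^{-n})$ points $x'$. By Lemma 3.2(b), it has $O(\eta^{-m})$ elements and $\alpha$ is $O(1)$-to-one on it.

Let $\Upsilon=\{[u]_\eta:u\in U'\}$, and let $a>0$ be a constant to be chosen. Form each set of the table from $\Delta$ independent uniform draws from $\Upsilon$. Consider a point $x'$ and sets $A\subseteq\alpha(P(x'))$ and $B\subseteq\Upsilon$, both with at least $a\eta^{-m}$ elements. Then
$$\Pr(\Gamma(A)\cap B=\varnothing)\le\exp(-\Omega(\Delta a^2\eta^{-m})).$$
There are $2^{O(\eta^{-m})}$ such triples $(x',A,B)$. So for a suitable constant $\Delta=\Delta(a)$ there is a table in which every such $\Gamma(A)$ misses fewer than $a\eta^{-m}$ points of $\Upsilon$. Fix this table.

**Step 3: large sets are joined.** Let $S_j$ be the set of endpoints of $\Gamma$-walks of $j$ steps from $S$. For fixed $j$, call $x'$ *heavy* if $|\alpha(P(x')\cap S_j)|\ge a\eta^{-m}$. Suppose that $\bar p_j\in S_j$ and $\bar p_{j+1}\notin S_{j+1}$.

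If $\bar x_{j+1}$ is heavy, then $\bar u_{j+1}$ is one of fewer than $a\eta^{-m}$ missed points determined by $\bar x_{j+1}$. Since $u_{j+1}$ is independent of $\bar x_{j+1}$, this has probability $O(a)$.

Otherwise $\bar p_j$ lies in the union of the sets $P(x')\cap S_j$ over the points $x'$ that are not heavy. This union has $O(a\eta^{-(n+m)})$ elements, so by (3) this case also has probability $O(a)$.

Thus $\Pr(\bar p_{r+1}\notin S_{r+1})=O(a)$, with a constant independent of $a$, $\Delta$ and $S$. Choose $a$ so that this probability is below $c_1$. By (3), there is then a $\Gamma$-walk of $r+1$ steps from any large set to any large set.

**Step 4: a long path.** Form the directed graph on $P_0$ whose edges are the $\Gamma$-walks of $r+1$ steps. Following [15], run a depth-first search, restarting whenever the stack is empty. Each step moves one vertex from the unvisited set to the stack, or from the stack to the finished set. At some moment the finished and unvisited sets have equal size. No edge goes from the former to the latter, so neither is large. The stack is then a simple path with more than $|P_0|/2$ vertices.

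Expand this path into a $\Gamma$-walk. Each occurrence of a point $p$ is followed, after some $j\in[0;r]$ steps, by a vertex of the simple path. The number $j$ and that vertex determine the occurrence. Only $O(1)$ points can be reached from $p$ in at most $r$ steps, so $p$ occurs $O(1)$ times.

Finally, the process of Step 1 started at $p_0=0$ ends in the cell of the first vertex with positive probability. Prepend one such rounded sequence to the walk, adding at most $r+1$ entries to the table. ∎

We can now prove the main result of the paper.

**Theorem 7.2.** *Suppose that (A1)–(A3) hold and that $N_{\min}<N_{\max}$. For every $K\ge2$ there are constants $c,\kappa_0>0$ such that, for all sufficiently small $\varepsilon$ and all $\mu\le\varepsilon/\kappa_0$,*
$$\mathsf b(\mu,\varepsilon)\ge c\,\varepsilon^{-(n+m)}.$$
*Consequently, for each fixed $\kappa\ge\kappa_0$, and with constants that also depend on $\kappa$,*
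$$\mathsf b(\mu,\kappa\mu)=\Theta\big(|[X]_\mu|\,|[U]_\mu|\big)\qquad\text{as }\mu\to0 .$$

*Proof.* Let $\bar p_0,\dots,\bar p_T$ be the walk of Lemma 7.1. Let $\mathcal T$ consist of the words $\bar N\cdots\bar N$ of length $t<T$, indexed by $t$. Write $\pi_t=(t+1)\bmod2$. For each $b\in\{0,1\}^T$, define the nominal pairs $p_t$ of a plan recursively through the inputs
$$u_t^+=4\eta\left\lfloor\frac{\bar u_{t+1}+G(p_t-\bar p_t)}{4\eta}\right\rfloor+\eta(\pi_t+2b_t)e_1 .$$
The floor is taken coordinatewise. Then $\operatorname{par}(u_t^+)=\pi_t$, $\operatorname{bit}(u_t^+)=b_t$, and
$$p_{t+1}-\bar p_{t+1}=\Phi_{\bar N}(p_t)-\Phi_{\bar N}(\bar p_t)+O(\eta).$$
By contraction, $\|p_t-\bar p_t\|=O(\eta)$ uniformly in $t\le T$ and in $b$. This gives (P0).

The walk has bounded multiplicity, so each $p_t$ is within $4\Lambda\eta$ of $p_{t'}$ for only $O(1)$ indices $t'$. A greedy coloring with $O(1)$ colors gives different colors to any two such indices.

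Moreover, $u_t^+$ is within $O(\eta)$ of a point of $\Gamma(\alpha(\bar p_t))$, and $\alpha(\bar p_t)$ is within $O(\eta)$ of $\alpha_t$. Hence only $O(1)$ different inputs $u_t^+$ occur with any given value of $\alpha_t$. List these inputs for each such value. Label $t$ by its color and by the position of $u_t^+$ in the list for $\alpha_t$. The colors give (P1). The label and $\alpha_t$ together determine $u_t^+$, which gives (P2).

The plan has $O(1)$ labels, so Lemma 6.2 yields a feasible specification $Q_b$ whenever $\varepsilon/\mu$ exceeds a constant. If $C$ does $K\varepsilon$-enforce $Q_b$, then all words are alive. Therefore $\operatorname{bit}([C(v)]_\eta)=b_{|v|}$ for all $v\in\mathcal T$. No controller can serve two of these $2^T$ specifications, and so $\mathsf b\ge T=\Omega(\varepsilon^{-(n+m)})$. The matching upper bound is Theorem 5.1(i). ∎

This result has three consequences for the integrated approach, under the same assumptions and for fixed $\kappa\ge\kappa_0$.

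- No algorithm whose output consists of $O(|[X]_\mu|)$ entries of logarithmic length can serve all feasible specifications. This includes the algorithm of [1] and any modification of it with the same memory bound.
- Static maps on a finer sensor grid $[X]_{\mu'}$, with an input set of size polynomial in $1/\varepsilon$, take $O(\mu'^{-n}\log(1/\varepsilon))$ bits. They can serve all feasible specifications only if $\mu'=O(\varepsilon^{1+m/n}\log^{1/n}(1/\varepsilon))$.
- A specification that is feasible for $\mathcal N$ is also feasible for the constant delay $N_{\max}$. Hence an actuator buffer that makes every round last $N_{\max}$ periods, as in [19], lowers the required size from $\Theta(|[X]_\mu|\,|[U]_\mu|)$ to $O(|[X]_\mu|\log|[U]_\mu|)$ bits.

## 8. Lower Bound for Random Delays

The plan of Section 7 ends as soon as one delay differs from $\bar N$, so a random network leaves it quickly. We now construct a plan that continues under almost all delay sequences of logarithmic length. Its next input depends on both $\alpha_v$ and $\beta_v$, although each test of the specification sees only one of them. The following classical coloring [16, 17] makes such an input verifiable with few labels.

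**Lemma 8.1.** *For $L\ge2$ there is a coloring $\chi$ of $\mathbb Z_L$ with $2^{O(\sqrt{\log L})}$ colors such that $\chi(s)=\chi(s+e)=\chi(s+2e)$ implies $e=0$.*

*Proof.* Let $j=\lceil\sqrt{\log_2L}\,\rceil$, and write each $s\in[0;L-1]$ with $j$ digits in base $2^j$. Its color records whether $s<L/2$, which digits are below $2^{j-1}$, and the sum of the squares of the digits.

Let $s_1,s_2,s_3$ have the same color and satisfy $s_1+s_3\equiv2s_2\pmod L$. Since $|s_1+s_3-2s_2|<L$, equality holds in $\mathbb Z$. The corresponding combinations of digits have absolute value below $2^j$, so they all vanish. The digit vector of $s_2$ is thus the midpoint of the other two. The three vectors have the same Euclidean norm, so they coincide. ∎

**Theorem 8.2.** *Suppose that (A1)–(A3) hold and that $N_{\min}<N_{\max}$. For every $K\ge2$ there are constants $c,C_2>0$ such that, for all sufficiently small $\varepsilon$ and all $\mu\le\varepsilon\exp(-C_2\sqrt{\log(1/\varepsilon)})$,*
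$$\mathsf b_{\rm rand}(\mu,\varepsilon)\ge c\,\varepsilon^{-(n+m)} .$$

*Proof.* **Step 1: a random tree.** Let $H$ be the largest integer with $d^H\le\eta^{-(n+m)}$. For a small constant $\delta>0$, set $J=\lfloor\delta/(4\eta)\rfloor$ and $L=J^m$, and fix a bijection $\iota:\mathbb Z_L\to[0;J-1]^m$.

By Lemma 3.2(b) there is a constant $R\ge4\Lambda$ such that two pairs in $D$ with the same $\alpha$ and the same $\beta$ are within $R\eta$ of each other. Call distinct words $v,w$ of equal length *neighbors* if $\|p_v-p_w\|\le R\eta$.

For each $t\le H$, let $g_t$ and $h_t$ be random functions from $\eta\mathbb Z^n\times\{0,1,\dots\}$ to $\mathbb Z_L$, with all values independent and uniform. Let $b\in\{0,1\}^{\mathcal N^H}$, and put $b_v=0$ for $|v|<H$.

We define the inputs level by level. Suppose that the pairs $p_v$ with $|v|=t$ are known. In lexicographic order, give each such $v$ the least color $\gamma_v\ge0$ not used by an earlier neighbor. Set
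$$g_v=g_t(\alpha_v,\gamma_v),\qquad h_v=h_t(\beta_v,\gamma_v),\qquad\xi_v=g_v+h_v,\qquad y_v=\left\lfloor\frac{Gp_v}{4\eta J}\right\rfloor,$$
and, with $\pi_t=(t+1)\bmod 2$,
$$u_v^+=4\eta\big(Jy_v+\iota(\xi_v)\big)+\eta(\pi_t+2b_v)e_1 . \tag{4}$$

We have $\|u_v^+-Gp_v\|\le4\eta J\le\delta$. By contraction, all nominal pairs have norm $O(\delta)$. Fix $\delta$ so that this norm is at most $s_0$. Then (P0) holds, and $y_v$ takes $O(1)$ values. The pairs and colors up to level $H$ do not depend on $b$.

**Step 2: words have few neighbors.** The pairs and colors at level $t$ are determined by the random functions of the lower levels. Two distinct words at level $t$ differ in $(\alpha,\gamma)$ or in $(\beta,\gamma)$, since otherwise they would be neighbors of the same color. Given the functions of the lower levels, their two values of $\xi$ are therefore independent and uniform, as in tabulation hashing [18].

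Fix $v$ of length $t$. At most $d^{r+1}$ words of this length share with $v$ a prefix of length at least $t-r-1$. Let $w$ be any other word of length $t$, and condition on the functions of the levels below $t-r-1$.

The prefixes of $v$ and $w$ differ at each of the levels $t-r-1,\dots,t-1$. By successive conditioning, the $2(r+1)$ values of $\xi$ at these prefixes are independent and uniform. The pair $p_v$ is a function of the values along $v$, and $p_w$ is a function of those along $w$. Condition on the latter as well.

The last $r+1$ inputs along $v$ now take any prescribed values with probability at most $L^{-(r+1)}$. We count the values for which $\|p_v-p_w\|\le R\eta$. The last input has $O(1)$ possibilities. By Lemma 3.2(d), the preceding $r$ inputs have $O(\eta^{n-mr})$ possibilities, namely $O(1)$ for each value of $u^\flat$. Hence
$$\Pr(v\text{ and }w\text{ are neighbors})=O\big(\eta^{n-mr}\eta^{m(r+1)}\big)=O(\eta^{n+m}).$$
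The color $\gamma_v$ is at most the number of neighbors of $v$, so
$$\mathbb E\,\gamma_v\le d^{r+1}+O(d^H\eta^{n+m})=O(1).$$

Let $\mathcal T$ consist of the words of length at most $H$ all of whose prefixes have color at most $H^2$. By Markov's inequality, the expected fraction of $\mathcal N^H$ outside $\mathcal T$ is $O(1/H)$. Fix the functions $g_t,h_t$ so that this fraction is at most $1/12$.

**Step 3: labels.** With $\chi$ as in Lemma 8.1, set
$$\lambda(v)=\big(|v|,\ \gamma_v,\ y_v,\ b_v,\ \chi(g_v+2h_v)\big).$$
There are $\exp(O(\sqrt{\log(1/\varepsilon)}))$ labels, and the colors give (P1).

Let $v,v',v''$ be as in (P2). They have the same level and color, so $g_{v'}=g_v$ and $h_{v''}=h_v$. By (4), $\xi_{v'}=\xi_{v''}$. Write this common value as $\xi_v+e$. Then $h_{v'}=h_v+e$ and $g_{v''}=g_v+e$. With $s=g_v+2h_v$ we obtain
$$g_{v''}+2h_{v''}=s+e,\qquad g_{v'}+2h_{v'}=s+2e .$$
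The three values $s$, $s+e$ and $s+2e$ have the same color under $\chi$, so $e=0$. By (4), $u_{v'}^+=u_v^+$, which proves (P2).

If $C_2$ is large, Lemma 6.2 now gives a $(\mu,\varepsilon)$-feasible specification $Q_b$ for every $b$.

**Step 4: counting.** Suppose that $C$ serves $Q_b$ in the probabilistic sense of Definition 4.2. The horizon in that definition is at least $H+2$ rounds. Call a word of length at most $H$ *critical* if one of its children is not alive.

Given that a word is the first critical prefix of the random delay sequence, the next delay causes a violation with probability at least $1/d$. The total probability of violation is at most $1/(4d)$. Hence at most a quarter of the words in $\mathcal N^H$ have a critical prefix. By Lemma 6.2,
$$\operatorname{bit}([C(v)]_\eta)=b_v$$
for a fraction at least $1-\frac14-\frac1{12}=\frac23$ of the words $v\in\mathcal N^H$.

The left-hand side depends only on $C$. By Hoeffding's inequality, a fixed binary vector of length $d^H$ agrees in at least two thirds of its positions with a fraction at most $\exp(-d^H/18)$ of all vectors $b$. A family serving every $Q_b$ therefore has at least $\exp(d^H/18)$ members. Since $d^H>\eta^{-(n+m)}/d$, the theorem follows. ∎

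For the largest $\mu$ allowed in Theorem 8.2 we have $\varepsilon/\mu=\mu^{-o(1)}$. Theorems 5.1 and 8.2 then show that both $\mathsf b$ and $\mathsf b_{\rm rand}$ equal $\mu^{-(n+m)+o(1)}$. On the same grid and at the same precision, a constant delay requires at most $\mu^{-n-o(1)}$ bits.

## 9. An Illustrative Example

Consider the unstable scalar plant
$$\dot x=x+u,\qquad X=U=[-1,1],$$
with the timing used in the example of [1], namely $\tau=0.2$, $N_{\min}=1$ and $N_{\max}=2$. Here
$$F_N(x,u)=x+B_N(x+u),\qquad B_1=e^{0.2}-1\approx0.2214,\qquad B_2=e^{0.4}-1\approx0.4918 .$$
Assumption (A1) holds with $c_0=B_1$, and (A3) holds with $r=1$. For (A2), take $G(x,u)=-2.7x-0.7u$ and use the coordinate $y=2x+u$. The closed loop is
$$x^+=(1-B_N)x+B_Ny,\qquad y^+=(2B_N-0.7)(y-x).$$
For both delays it contracts the norm $\max\{|x|,2|y|\}$ by a factor of at most $0.89$.

Let $V=|[X]_\mu|$, and let the precision be a large constant multiple of $\mu$. If every round lasts two periods, every feasible specification has a controller of $O(V\log V)$ bits. If the network may also complete a round one period early, then $\Theta(V^2)$ bits are necessary and sufficient.

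By Proposition 3.1, the results also apply to the inverted pendulum $\dot x_1=x_2$, $\dot x_2=\sin x_1+u$ with a small sampling time. The two sizes are then $O(\mu^{-2}\log(1/\mu))$ and $\Theta(\mu^{-3})$. The lower bounds do not cover the unicycle of [1], whose linearization at rest is not controllable.

## 10. Conclusions

In this paper we determined the number of bits needed to store controllers for nonlinear NCS with fixed delay bounds and automaton specifications on a grid. With a constant delay, a table with a bounded number of entries per state cell suffices, as in the integrated approach. Under (A1)–(A3), and at a precision equal to a large constant multiple of the grid step, one sampling period of jitter raises the optimal size to the order of the whole symbolic model of the plant. On a slightly finer grid the same exponent holds for uniformly random delays.

The bounds are asymptotic and concern the worst specification. The hard specifications have several states within each ball of radius $\varepsilon$, and they necessarily have long descriptions themselves. The lower bounds therefore do not extend to plain safe sets on the grid, which can be described with $|[X]_\mu|$ bits.

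## References

[1] A. Borri, G. Pola, M. D. Di Benedetto. Integrated symbolic design of unstable nonlinear networked control systems. arXiv:1209.0320, 2012.

[2] A. Borri, G. Pola, M. D. Di Benedetto. Design of symbolic controllers for networked control systems. *IEEE Trans. Automat. Control* 64, 2019. arXiv:1404.0237.

[3] G. Pola, A. Borri, M. D. Di Benedetto. Integrated design of symbolic controllers for nonlinear systems. *IEEE Trans. Automat. Control* 57, 2012.

[4] M. Zamani, M. Mazo Jr., M. Khaled, A. Abate. Symbolic abstractions of networked control systems. *IEEE Trans. Control Netw. Syst.* 5, 2018. arXiv:1401.6396.

[5] E. Macoveiciuc, G. Reissig. On-the-fly symbolic synthesis with memory reduction guarantees. *IEEE Trans. Automat. Control* 68:2576–2583, 2023.

[6] A. Girard. Low-complexity quantized switching controllers using approximate bisimulation. arXiv:1209.4576, 2012.

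[7] I. S. Zapreev, C. Verdier, M. Mazo Jr. Optimal symbolic controllers determinization for BDD storage. arXiv:1803.07369, 2018.

[8] P. Ashok, M. Jackermeier, P. Jagtap, J. Křetínský, M. Weininger, M. Zamani. dtControl: decision tree learning algorithms for controller representation. arXiv:2002.04991, 2020.

[9] G. Delimpaltadakis, G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.

[10] M. Chen, M. Fränzle, Y. Li, P. N. Mosaad, N. Zhan. Indecision and delays are the parents of failure: taming them algorithmically by synthesizing delay-resilient control. *Acta Informatica* 58, 2021.

[11] S. Winter, M. Zimmermann. Finite-state strategies in delay games. arXiv:1704.08887, 2017.

[12] G. Reissig, A. Weber, M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. *IEEE Trans. Automat. Control* 62, 2017.

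[13] M. Sipser. Expanders, randomness, or time versus space. *J. Comput. System Sci.* 36, 1988.

[14] R. Impagliazzo, N. Nisan, A. Wigderson. Pseudorandomness for network algorithms. *Proc. STOC*, 1994.

[15] I. Ben-Eliezer, M. Krivelevich, B. Sudakov. The size Ramsey number of a directed path. *J. Combin. Theory Ser. B* 102, 2012.

[16] A. K. Chandra, M. L. Furst, R. J. Lipton. Multi-party protocols. *Proc. STOC*, 1983.

[17] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA* 32, 1946.

[18] J. L. Carter, M. N. Wegman. Universal classes of hash functions. *J. Comput. System Sci.* 18, 1979.

[19] R. Luck, A. Ray. An observer-based compensator for distributed delays. *Automatica* 26, 1990.
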